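# Optimal Finite-Sample Prediction Intervals for Node-level Anomaly Detection in Communication Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of a node's communication volume from the activity of the other nodes, when the traffic distribution changes after training. Le Bars and Kalogeratos proved a concentration inequality for this task in the limit of an infinite training stream. We prove one that holds at all stream sizes, needs no consistency or stability hypothesis, and has the optimal limiting exponent. We also determine the minimax length of prediction intervals, up to constants, in terms of both stream sizes, the complexity $d$ of the regression class, the actual shift, and the largest shift to be guarded against. With $n_t$ test events and a likelihood ratio at most $B$, length $O(\sqrt{n_t})$ takes order $B(n_t+d\min(d,n_t))$ training events in the worst case. Summing the outputs of a regressor can require $Bdn_t$ events, and validity under every shift can require $Bn_t\exp(\Theta(d/\sqrt{n_t}))$.

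## I. Introduction

A failing antenna or a compromised account often shows up as an unusual number of messages at one node. Since normal traffic also varies, this number must be judged against the rest of the network. Le Bars and Kalogeratos [1] do so by learning, from $n_0$ normal events, the probability $\eta(z)$ that the node joins an event whose other participants are given by $z$. They compare the node's count $M$ over $n_t$ new events with the *plug-in* prediction $\sum_i\tilde\eta(Z_i)$, where $\tilde\eta$ is the fitted regressor.

Their main theorem concerns two i.i.d. streams with a common support and a common $\eta$. The regressor must be weakly consistent, and replacing one training event must move it by at most $o(n_0^{-1/2})$. The conclusion is

$$\lim_{n_0\to\infty}\Pr\Big(\Big|M-\sum_i\tilde\eta(Z_i)\Big|>s\Big)\le\min_{0\le k\le s}\Big\{2e^{-2k^2/n_t}+2e^{-(s-k)^2/(2n_t)}\Big\}.\tag{1}$$

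The right-hand side is at least $2e^{-2s^2/(9n_t)}$, whereas an oracle knowing $\eta$ has Hoeffding's bound $2e^{-2s^2/n_t}$ [2]. More importantly, (1) gives no guarantee for a training stream of any particular size.

In this work we determine the cost of a finite training stream. An elementary argument first removes the factor 9 and the stability hypothesis from (1). Our main results are then a finite-sample inequality for a corrected predictor, intervals that adapt to the actual shift, and lower bounds matching both. The key step is to balance the training stream against *clipped* regression errors on the test stream.

## II. Related Work

Predicting $M$ is close to estimating a mean under covariate shift. Earlier results differ in what they take as known.

- *The shift.* Batch predictive inference [3] gives finite-sample intervals for sums of test outcomes when the likelihood ratio is known. Here it is unknown.
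- *Only the number of covariate values.* For treatment effects with $K$ categories and fixed overlap, the squared error is at least of order $1/n+(K/(n\log n))^2$ [4], and a matching estimator is reported in [5]. Here $K$ is exponential in the number of nodes.
- *A regression class.* Correcting a regressor by weighted residuals is classical [6]. Weights that balance its possible errors were developed for sparse linear models in [7] and for convex classes in [8]. Intervals allowing for the worst-case bias given the covariates appear in [9].

The closest result is that of Gu, Yin, Cai and Fan [10]; see also [11]. For general classes they obtain the rate $n^{-1/2}$, plus the approximation error, plus the squared stochastic error. They prove it optimal in the partially linear model and extend the method to linear functionals. In our setting this corresponds to the error $\sqrt n+d$ for a well-specified class, when $n_0\asymp n_t\asymp n$ and $B$ is bounded. We claim no new rate in that regime. Our contribution is the sharp dependence on $n_0$, $n_t$ and the shift, including the regime $n_0\gg n_t$ of (1), together with the cost of not knowing the size of the shift.

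We take residual balancing from [7], [8], [10], penalized least squares from [12], and the idea of clipping from robust mean estimation [13]. Our lower bounds use the truncated second moment method, as in [14], and measure length on a smaller model than the one where coverage is required, as in [15]. Limits of plug-in estimators were studied in another setting in [16].

## III. Model Description and Methodology

### A. The model

Fix one node in a network of $N$ nodes. An event is a pair $(Z,Y)$. The label $Y\in\{0,1\}$ records the participation of that node, and the *fingerprint* $Z\in\{0,1\}^{N-1}$ records that of the others. The training stream is $\mathcal S_0=(Z_i^0,Y_i^0)_{i\le n_0}$ and the test stream is $(Z_i,Y_i)_{i\le n_t}$. We predict $M=\sum_iY_i$ from $\mathcal S_0$ and the test fingerprints.

**Assumption 1.** All events are independent, and each satisfies $\Pr(Y=1\mid Z)=\eta(Z)$ with the same function $\eta$.

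Events need not be identically distributed. Let $P$ and $Q$ be the average laws of the training and test fingerprints, and write $Pg$ for the mean of $g$ under $P$. When $Q\le BP$ pointwise, we set

$$\lambda=Bn_t/n_0 .$$

Under the hypotheses of [1], some finite $B$ always works.

**Definition 1** (Complexity). A closed nonempty class of $[0,1]$-valued functions has complexity $d\in\{1,2,\dots\}$ if it is covered by at most $e^d$ linear spaces of dimension at most $d$.

For example, decision trees with at most $L$ leaves have complexity $\lceil L\log(4N)\rceil$. After padding with redundant splits, there are at most $4^L$ shapes, $N^L$ choices of splits, and $L$ leaf values.

We fix classes $\mathcal F_1\subset\mathcal F_2\subset\cdots$, where $\mathcal F_k$ has complexity $k$. With trees of growing size, every $\eta$ lies in some $\mathcal F_k$. A single class $\mathcal F$ of complexity $d$ is handled by taking $\mathcal F_k=\mathcal F$ for $k\ge d$, and one fixed member of it for $k<d$.

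The letters $c,C$ denote positive numerical constants that may change between occurrences.

### B. Methodology

Let $(\hat k,\hat\eta)$ minimize $\sum_i(Y_i^0-f(Z_i^0))^2+56k$ over $k\ge1$ and $f\in\mathcal F_k$. For weights $w\in\mathbb R^{n_0}$, with Euclidean norm $|w|$, define

$$\mu(w)=\sum_{i\le n_t}\hat\eta(Z_i)+\sum_{i\le n_0}w_i\big(Y_i^0-\hat\eta(Z_i^0)\big).$$

Put $\|g\|_0^2=\sum_ig(Z_i^0)^2$. The plausible regression errors at level $k$ form the set

$$\hat{\mathcal G}_k=\{g\in\mathcal F_k-\mathcal F_k:\ \|g\|_0^2\le56k\}.$$

**Definition 2** (Clipped imbalance). For $0<\tau\le1$, let $\psi_\tau$ be the projection of $\mathbb R$ onto $[-\tau,\tau]$, and set

$$I_{k,\tau}(w)=\sup_{g\in\hat{\mathcal G}_k}\Big|\sum_{i\le n_t}\psi_\tau(g(Z_i))-\sum_{i\le n_0}w_i\,g(Z_i^0)\Big|.$$

Lemma 4 in the Appendix provides a numerical constant $C_*$ such that the true importance weights have, with high probability, imbalance at most $C_*k\Phi(\tau)$, where

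$$\Phi(\tau)=\frac{\tau}{\log(1+\tau/\sqrt\lambda)}+\frac\lambda\tau .$$

***The predictor.*** Given $B$:

- set $\tau=\min(1,\sqrt\lambda)$;
- let $\hat w$ minimize $\sup_{k\ge1}\{I_{k,\tau}(w)-C_*k\Phi(\tau)\}$ subject to $|w|^2\le2\lambda n_t$;
- let $\hat\mu$ be the projection of $\mu(\hat w)$ onto $[0,n_t]$.

***The adaptive interval.*** Here $B$ is unknown. The user supplies $d$, error levels $\delta,\gamma\in(0,1)$, and the largest ratio $\bar B\in[1,\infty]$ to be guarded against. Put $\bar\lambda=\bar Bn_t/n_0$ and $k=7(d+\lceil\log(8/\gamma)\rceil)$. The price of clipping is $\pi(\tau)=6000\bar\lambda d/(\gamma\tau)$ for $\tau<1$, and $\pi(1)=0$. Minimize

$$s(w,\tau)=\sqrt{\tfrac12(n_t+|w|^2)\log(2/\delta)}+I_{k,\tau}(w)+\pi(\tau)$$

over $w$ and $\tau$. With minimizer $(\check w,\check\tau)$ and minimum $\hat s$, report $\mu(\check w)\pm\hat s$, intersected with $[0,n_t]$.

All these minima exist, since the objectives are lower semicontinuous with compact sublevel sets. Ties are broken by a fixed rule. The weights depend only on fingerprints, so no sample splitting is needed.

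### C. Finite-sample prediction intervals

We begin with the elementary sharpening of (1).

**Proposition 1.** *Under Assumption 1, every $[0,1]$-valued regressor $\tilde\eta$ computed from $\mathcal S_0$ satisfies, for all $s\ge0$,*

$$\Pr\Big(\Big|M-\sum_i\tilde\eta(Z_i)\Big|>s+14\,n_tQ|\eta-\tilde\eta|\ \Big|\ \mathcal S_0\Big)\le2e^{-2s^2/n_t}.$$

*Proof.* We may assume $s\le n_t$, so that $\theta=4s/n_t\le4$. Hoeffding's lemma given $Z_i$, and the bound $e^y\le1+14y$ on $[0,4]$, give

$$\mathbb E\big[e^{\pm\theta(Y_i-\tilde\eta(Z_i))}\mid\mathcal S_0\big]\le\exp\Big(\theta^2/8+14\theta\,\mathbb E\big[|\eta-\tilde\eta|(Z_i)\mid\mathcal S_0\big]\Big).$$

Multiply over $i$ and apply Markov's inequality. ∎

Weak consistency and $Q\le BP$ imply $Q|\eta-\tilde\eta|\to0$ in probability. Hence the upper limit in (1) is at most $2e^{-2s^2/n_t}$, without stability. The case $\eta\equiv1/2$ and the central limit theorem show that the constant in this exponent cannot be increased. The following theorems determine how much training is needed to approach it.

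**Theorem 1.** *Suppose that Assumption 1 holds and $Q\le BP$. For all $n_0,n_t,d\ge1$, all $f\in\mathcal F_d$ and all $s\ge0$,*

$$\Pr\big(|M-\hat\mu|>s+C\Delta\big)\le2\exp\Big(-\frac{2s^2}{n_t(1+C\lambda)}\Big),$$

*where*

$$\Delta=\sqrt{\lambda n_t}+\sqrt{\lambda d\min(d,n_t)}+\lambda d+n_t\sqrt{B\,P(\eta-f)^2}.$$

Nothing is assumed about $\eta$, and $\hat\mu$ does not depend on $d$, $f$ or $s$. For the adaptive interval, define

$$\Gamma=\min\Bigg\{\sqrt{\bar\lambda d\,n_t},\ \ d\sqrt{\frac{\bar\lambda}{\log(e\bar B/B)}},\ \ \frac{d}{\log(e+1/\lambda)}\Bigg\}.$$

When $\bar B=\infty$, only the last entry is kept, and the condition $Q\le\bar BP$ imposes no restriction.

**Theorem 2.** *Suppose that Assumption 1 holds, $\eta\in\mathcal F_d$ and $Q\le\bar BP$. The adaptive interval contains $M$ with probability at least $1-\delta-\gamma$. If also $Q\le BP$ for a finite $B\le\bar B$, then*

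$$\mathbb E\hat s\le\sqrt{\tfrac12n_t(1+\lambda)\log(2/\delta)}+C_\gamma(\lambda d+\Gamma),$$

*where $C_\gamma$ depends only on $\gamma$.*

The lower bounds hold already in the setting of [1]. Let $\mathcal M(\mathcal F,B)$ be the set of models satisfying Assumption 1 with i.i.d. streams, a common support, $\eta\in\mathcal F$ and $Q\le BP$.

**Theorem 3.** *Let $n_0,n_t\ge1$ and $2\le B\le\bar B\le\infty$, with $B$ finite. If $d\ge10$ and $N\ge C(d+\log n_0)$, there is a class $\mathcal F$ of complexity $d$ satisfying (a) and (b).*

*(a) Every interval with coverage at least $0.9$ throughout $\mathcal M(\mathcal F,\bar B)$ has expected length at least*

$$c\min\big\{n_t,\ \sqrt{n_t(1+\lambda)}+\lambda d+\Gamma\big\}\tag{2}$$

*at some model of $\mathcal M(\mathcal F,B)$ with $\eta\equiv1/2$.*

*(b) If $d\ge C\log(2n_0)$, then for every $[0,1]$-valued regressor $\tilde\eta$ computed from $\mathcal S_0$ there is a model of $\mathcal M(\mathcal F,B)$ under which, with probability at least $1/3$,*

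$$\Big|M-\sum_i\tilde\eta(Z_i)\Big|\ge c\min\big\{n_t,\sqrt{\lambda d\,n_t}\big\}-2\sqrt{n_t}.$$

*(c) Let $\bar B=B$. For each integer $\kappa\ge1$ there is $L_0$ such that, whenever $L_0\le L\le N^\kappa$, conclusion (a) holds for the class of trees with at most $L$ leaves. Here $d=\lceil L\log(4N)\rceil$, the constant $c$ depends on $\kappa$, and no other condition on $N$ is needed.*

*Proof outline.* Full proofs are in the Appendix. Clipping at $\tau$ biases the test sum by order $\lambda d/\tau$. It also reduces the uniform fluctuation of that sum to order $\tau d/\log(1+\tau/\sqrt\lambda)$. The upper bounds trade these two effects. The lower bounds hide one feature among exponentially many and perturb it in both streams, each time below the level of detection.

***Remarks on the theorems.*** Theorem 2 with $\delta=\gamma=0.05$ attains (2) for every class of complexity $d$. Thus (2) is the minimax length, up to constants, in all five parameters $n_0,n_t,d,B,\bar B$.

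When $\bar B=B$, the inequality $\sqrt\lambda\le C(\lambda+1/\log(e+1/\lambda))$ gives

$$\lambda d+\Gamma\asymp\lambda d+\sqrt{\lambda d\min(d,n_t)}.$$

Applying Theorem 3 to intervals of fixed length then shows that the error in Theorem 1 has the optimal order for $\eta\in\mathcal F_d$, including for trees.

The bound (2) holds at a constant $\eta$. Intervals therefore cannot adapt to $d$, although the predictor does.

## IV. Comparison of Training Requirements

Our comparison is analytical. Let $n_t\to\infty$ and $B\ge2$, and ask for 90% intervals of the oracle order $O(\sqrt{n_t})$. Solving the bounds above for $n_0$ gives the following orders. Each is sufficient for every class of complexity $d$ and necessary for some such class.

| Method | Valid when | Training events |
|---|---|---|
| Plug-in prediction, as in [1] | $Q\le BP$ | $Bd\,n_t$ |
| Theorem 1 | $Q\le BP$ | $B\,(n_t+d\min(d,n_t))$ |
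| Theorem 2 with $\bar B=\infty$ | any $P,Q$ | $Bn_t\exp(\Theta(d/\sqrt{n_t}))$ |

In the first row, sufficiency follows from Proposition 1 and Lemma 2, and necessity holds under the condition of Theorem 3(b). In the last row, length is measured where $Q\le BP$.

For $d\le\sqrt{n_t}$, the correction saves a factor $d$, and validity under every shift costs only a constant factor. For $d=n_t^{3/4}$ and fixed $B$, the three rows become $n_t^{7/4}$, $n_t^{3/2}$ and $\exp(\Theta(n_t^{1/4}))$.

An interval that is valid conditionally on all fingerprints is valid under every shift. It is therefore subject to the third row, and no conditional guarantee can give the second row in general.

## V. Conclusions

We replaced the limiting inequality of [1] by a finite-sample one with an optimal remainder, and found the order of the price of guarding against larger shifts than those that occur. The constants are large and have not been optimized. The optimization problems may take exponential time for trees. Apart from Theorem 3(c), optimality refers to the worst class of a given complexity, and particular classes can be easier. Efficient algorithms and sharp bounds for individual classes remain open.

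## Appendix

Write $\|g\|^2=n_0Pg^2$. If $Q\le BP$, then $n_tQg^2\le\lambda\|g\|^2$. Functions in $\mathcal F_k-\mathcal F_k$ are bounded by 1 and are covered by a family $\mathcal V_k$ of at most $e^{2k}$ spaces of dimension at most $2k$. Both $\hat{\mathcal G}_k$ and $I_{k,\tau}$ increase with $k$.

The unit ball or sphere of an $m$-dimensional normed space has an $\epsilon$-net of size at most $(1+2/\epsilon)^m$. We also use

$$|u-\psi_\tau(u)|\le u^2/(4\tau).\tag{3}$$

Besides the Hoeffding, Bernstein and Chernoff bounds, we need two published results on independent variables $W_i$. Their countability conditions are harmless here, since the fingerprint space is finite.

**(T1)** *Symmetrization and contraction* [17, Lemma 6.3 and Theorem 4.12]. If $\phi(z,\cdot)$ is $\ell$-Lipschitz and vanishes at 0, and the $\sigma_i$ are independent random signs, then

$$\mathbb E\sup_g\Big|\sum_i\big[\phi(W_i,g(W_i))-\mathbb E\phi(W_i,g(W_i))\big]\Big|\le4\ell\,\mathbb E\sup_g\Big|\sum_i\sigma_ig(W_i)\Big|.$$

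**(T2)** *Talagrand's inequality* [18, Theorem 1.4]. Let $S=\sup_F\sum_iF(i,W_i)$, where $|F|\le U$ and $\mathbb E\sup_F\sum_iF(i,W_i)^2\le\Sigma$. For a numerical constant $K$ and all $t>0$,

$$\Pr(S\ge\mathbb ES+t)\le K\exp\Big(-\frac t{KU}\log\Big(1+\frac{tU}\Sigma\Big)\Big).$$

### A. Auxiliary lemmas

**Lemma 1.** *For each $k$, with probability at least $1-e^{-k}$, every $g\in\hat{\mathcal G}_k$ satisfies $\|g\|^2\le500k$.*

*Proof.* Put $v=500k$. For $V\in\mathcal V_k$, the set $\mathcal K=\{g\in V:\|g\|_\infty\le1,\ \|g\|^2\le v\}$ is the unit ball of a norm. Take a $1/4$-net of size at most $9^{2k}$, and consider the bilinear form

$$\beta(g,g')=\sum_i(gg')(Z_i^0)-n_0P(gg').$$

The supremum of $|\beta|$ on $\mathcal K^2$ is at most twice its maximum over pairs from the net. For one pair, Bernstein's inequality gives $\Pr(|\beta|>v/4)\le2e^{-3v/112}$. Since $2e^{2k}9^{4k}e^{-3v/112}\le e^{-k}$, with the stated probability

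$$\big|\|g\|_0^2-\|g\|^2\big|\le v/2\quad\text{on every }\mathcal K.$$

If some $g\in\hat{\mathcal G}_k$ had $\|g\|^2>v$, shrinking it to squared norm $v$ would give $\|g\|_0^2\ge v/2>56k$, a contradiction. ∎

**Lemma 2.** *Let $f\in\mathcal F_d$, $g_0=\eta-f$, $\hat g=f-\hat\eta$ and $D=d+\lceil\|g_0\|^2\rceil$. Then*

$$\Pr\big(\|g_0\|_0^2>2\|g_0\|^2+u\big)\le e^{-u}\qquad(u\ge0).\tag{4}$$

*For each integer $x\ge D$, with probability at least $1-4e^{-x}$, we have $\hat g\in\hat{\mathcal G}_{7x}$ and $\|\hat g\|^2\le3500x$.*

*Proof.* Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E\exp\|g_0\|_0^2\le\exp(2\|g_0\|^2)$. This gives (4). In particular, $\|g_0\|_0^2\le3x$ except with probability $e^{-x}$.

Condition on the training fingerprints and identify functions with vectors in $\mathbb R^{n_0}$. Let $\varepsilon_i=Y_i^0-\eta(Z_i^0)$. For a unit vector $a$, Hoeffding's inequality gives $\Pr(\langle\varepsilon,a\rangle>\sqrt{3.5k})\le e^{-7k}$. Apply this on $1/2$-nets of the unit spheres of the spaces in $\mathcal V_k$, and note that $e^{2k}5^{2k}e^{-7k}\le e^{-k}$. Except with probability $2e^{-x}$,

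$$2|\langle\varepsilon,g\rangle|\le\sqrt{56k}\,\|g\|_0\le28k+\tfrac12\|g\|_0^2\quad\text{for all }k\ge x,\ g\in\mathcal F_k-\mathcal F_k.$$

The definition of $\hat\eta$ gives

$$\|\hat g\|_0^2+56\hat k\le2|\langle\varepsilon+g_0,\hat g\rangle|+56d.$$

Use the previous bound with $k=\hat k+x$, together with $2|\langle g_0,\hat g\rangle|\le12x+\frac14\|\hat g\|_0^2$. We obtain $\frac14\|\hat g\|_0^2+28\hat k\le96x$, so $\hat g\in\hat{\mathcal G}_{7x}$. Lemma 1 at level $7x$ completes the proof. ∎

**Lemma 3.** *Let the $W_i$ be independent fingerprints. Let $\mathcal H\subset\mathcal F_k-\mathcal F_k$ be a fixed set on which $\sum_i\mathbb Eg(W_i)^2\le v$. Let $\phi(z,\cdot)$ be 1-Lipschitz, with $\phi(z,0)=0$ and $|\phi|\le\tau$. With probability at least $1-e^{-k}$,*

$$\sup_{g\in\mathcal H}\Big|\sum_i\big[\phi(W_i,g(W_i))-\mathbb E\phi(W_i,g(W_i))\big]\Big|\le\frac{C\tau k}{\log(1+\tau\sqrt{k/v})}.$$

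*Proof.* Put $y=\tau\sqrt{k/v}$. Fix $V\in\mathcal V_k$, restrict all suprema to $\mathcal H\cap V$, and call the left-hand side $S$. Expanding $g$ in an orthonormal basis for the form $\sum_i\mathbb E(gg')(W_i)$ and applying Cauchy–Schwarz gives $\mathbb E\sup_g|\sum_i\sigma_ig(W_i)|\le\sqrt{2kv}$. By (T1),

$$\mathbb ES\le4\sqrt{2kv}\le6\tau k/\log(1+y).$$

Write $\phi_i=\phi(W_i,g(W_i))$. Applying (T1) to the $2\tau$-Lipschitz function $\phi^2$ gives

$$\mathbb E\sup_g\sum_i(\phi_i-\mathbb E\phi_i)^2\le2\,\mathbb E\sup_g\sum_i\phi_i^2+2v\le4v+16\tau\sqrt{2kv}\le23v(1+y)=:\Sigma.$$

Apply (T2) to the centered functions and their negatives, with $U=2\tau$ and $t=C_1\tau k/\log(1+y)$, where $C_1\ge12$. Since $\log(1+y)\le y/\sqrt{1+y}$,

$$\frac{tU}\Sigma\ge\frac{y^2}{(1+y)\log(1+y)}\ge\frac y{\sqrt{1+y}}\ge\sqrt{1+y}-1.$$

Hence $\Pr(S\ge\mathbb ES+t)\le Ke^{-C_1k/(4K)}$, which is at most $e^{-3k}$ for large $C_1$. Sum over $V$. ∎

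**Lemma 4.** *Suppose $Q\le BP$, and let $w_i^*=n_tQ(Z_i^0)/(n_0P(Z_i^0))\in[0,\lambda]$. There is a numerical constant $C_*$ such that, for each $k$ and $\tau\in(0,1]$, with probability at least $1-3e^{-k}$, both*

$$\sup_{g\in\hat{\mathcal G}_k}\Big|\sum_i\psi_\tau(g(Z_i))-n_tQg\Big|\qquad\text{and}\qquad I_{k,\tau}(w^*)$$

*are at most $C_*k\Phi(\tau)$.*

*Proof.* By Lemma 1 it suffices to work on $\mathcal H=\{g\in\mathcal F_k-\mathcal F_k:\|g\|^2\le500k\}$.

On the test stream, apply Lemma 3 with $\phi=\psi_\tau$ and $v=500\lambda k$. By concavity of the logarithm, the clipped sums are within $C\tau k/\log(1+\tau/\sqrt\lambda)$ of their means. By (3), these means are within $125\lambda k/\tau$ of $n_tQg$.

On the training stream, apply Lemma 3 with $\phi(z,u)=\psi_1(u)Q(z)/(BP(z))$, bound 1 and $v=500k$. Multiplying by $\lambda$ gives $|\sum_iw_i^*g(Z_i^0)-n_tQg|\le C\lambda k$ on $\mathcal H$. Since $\lambda\le\Phi(\tau)$, the triangle inequality finishes the proof. ∎

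### B. Proof of Theorem 1

Use the notation of Lemma 2. The last term of $\Delta$ equals $\sqrt{\lambda n_t}\,\|g_0\|$. As $|M-\hat\mu|\le n_t$, we may assume $s\le n_t$ and $\Delta\le n_t/6$. Then $\lambda\|g_0\|^2\le\sqrt{\lambda n_t}\,\|g_0\|$. Since $D\le2d+\|g_0\|^2$, and either $D\le2d$ or $D\le3\|g_0\|^2$, we get

$$\lambda D\le2\Delta\le n_t/3,\qquad\sqrt{\lambda D\min(D,n_t)}\le2\Delta.\tag{5}$$

Projection only reduces the error, so we study $\mu(\hat w)$. Let $r=\eta-\hat\eta=g_0+\hat g$. Then

$$M-\mu(\hat w)=\xi-\xi_0+T+R(r),$$

where

$$\xi=\sum_i(Y_i-\eta(Z_i)),\qquad\xi_0=\sum_i\hat w_i(Y_i^0-\eta(Z_i^0)),$$

$$T=\sum_ir(Z_i)-n_tQr,\qquad R(g)=n_tQg-\sum_i\hat w_ig(Z_i^0).$$

*The term $R$.* By Cauchy–Schwarz, every $g$ satisfies

$$|R(g)|\le\sqrt{\lambda n_t}\,\big(\|g\|+\sqrt2\,\|g\|_0\big).\tag{6}$$

We have $|w^*|^2\le\lambda\sum_iw_i^*$ and $\mathbb E\sum_iw_i^*=n_t$. By Chernoff's bound and (5), $w^*$ is feasible except with probability $e^{-n_t/(3\lambda)}\le e^{-D}$. Intersect this event with those of Lemma 4 for all $k\ge D$, and with that of Lemma 2 for $x=D$. The intersection has probability at least $1-10e^{-D}$.

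On it, the objective at $w^*$ is at most $C_*D\Phi(\tau)$, using monotonicity for $k<D$. Hence $I_{7D,\tau}(\hat w)\le8C_*D\Phi(\tau)$. As $\hat g\in\hat{\mathcal G}_{7D}$, the first bound of Lemma 4 gives $|R(\hat g)|\le15C_*D\Phi(\tau)$. Our choice of $\tau$ has $\Phi(\tau)\le3(\sqrt\lambda+\lambda)$. Together with (6) and (5), this yields

$$|R(\hat g)|\le C\min\big\{(\sqrt\lambda+\lambda)D,\ \sqrt{\lambda n_tD}\big\}\le C\Delta.$$

We use this bound at levels $u\le D$. For $u>D$, we bound $R(\hat g)$ by (6) and Lemma 2 with $x=\lceil u\rceil$. In both cases we bound $R(g_0)$ by (6) and (4). Thus, for all $u\ge0$,

$$\Pr\big(|R(r)|>C\Delta+C\sqrt{\lambda n_tu}\big)\le11e^{-u}.$$

A variable $W\ge0$ with $\Pr(W>t)\le11e^{-t^2}$ satisfies $\mathbb Ee^{aW}\le e^{Ca+Ca^2}$ for all $a\ge0$. For $a\ge1$ use $aW\le(a^2+W^2)/2$, and for $a<1$ use Jensen's inequality. Since $\sqrt{\lambda n_t}\le\Delta$, it follows that

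$$\mathbb Ee^{a|R(r)|}\le\exp(Ca\Delta+Ca^2\lambda n_t).\tag{7}$$

*The term $T$.* Since $|r|\le1$, for $|a|\le12$ we have $\mathbb E[e^{aT}\mid\mathcal S_0]\le\exp(Ca^2\lambda\|r\|^2)$. Lemma 2 gives $\Pr(\|r\|^2>Cx)\le4e^{-x}$ for integers $x\ge D$. So $\mathbb Ee^{c\|r\|^2}\le e^{CD}$, and by Jensen's inequality $\mathbb Ee^{b\|r\|^2}\le e^{CbD}$ for $0\le b\le c$. If $a^2\lambda$ is below a small numerical constant, (5) therefore gives

$$\mathbb Ee^{aT}\le e^{Ca^2\lambda D}\le e^{C|a|\Delta}.\tag{8}$$

*Conclusion.* Given all fingerprints, Hoeffding's lemma yields $\mathbb Ee^{a\xi_0}\le e^{a^2\lambda n_t/4}$. Given everything but the test labels, it bounds the mean of $e^{\pm\theta\xi}$ by $e^{\theta^2n_t/8}$.

Integrate out the test labels first. Then apply Hölder's inequality with exponents $(3,3,3)$ to the other three terms, using (7) and (8). There are numerical constants $c_2,C_2$ such that

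$$\mathbb Ee^{\pm\theta(M-\mu(\hat w))}\le\exp\big(\theta^2n_t(1+C_2\lambda)/8+C_2\theta\Delta\big)$$

whenever $0\le\theta\le4$ and $\theta^2\lambda\le c_2$. Take $C_0=\max(6,C_2,4/c_2)$ and $\theta=4s/(n_t(1+C_0\lambda))$. Then $\theta\le4$ and $\theta^2\lambda\le4/C_0\le c_2$. Markov's inequality proves the theorem with $C=C_0$. ∎

### C. Proof of Theorem 2

*Coverage.* Apply Lemma 2 with $f=\eta$, so that $D=d$. Define $\xi$ and $\xi_0$ as above, with weights $\check w$. Then

$$M-\mu(\check w)=\xi-\xi_0+\Big[\sum_i\hat g(Z_i)-\sum_i\check w_i\hat g(Z_i^0)\Big].$$

By Hoeffding's inequality given all fingerprints, $|\xi-\xi_0|$ exceeds the first term of $\hat s$ with probability at most $\delta$. By Lemma 2, $\hat g\in\hat{\mathcal G}_k$ except with probability $\gamma/2$. If $\check\tau=1$, the bracket is then at most $I_{k,1}(\check w)$ in absolute value. This settles the case $\bar B=\infty$.

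For finite $\bar B$, summing the tail in Lemma 2 gives

$$\mathbb E\|\hat g\|^2\le3500\Big(d+4\sum_{x\ge1}e^{-x}\Big)\le12000d.$$

By Markov's inequality, $\sum_i\hat g(Z_i)^2\le24000\bar\lambda d/\gamma$ except with probability $\gamma/2$. On that event, (3) shows that clipping changes $\sum_i\hat g(Z_i)$ by at most $\pi(\tau)$, for all $\tau$ at once. The bracket is therefore at most $I_{k,\check\tau}(\check w)+\pi(\check\tau)$ in absolute value.

*Length.* Lemma 4 and monotonicity give $\Pr(I_{k,\tau}(w^*)>C_*l\Phi(\tau))\le3e^{-l}$ for integers $l\ge k$. Hence $\mathbb EI_{k,\tau}(w^*)\le C_\gamma d\,\Phi(\tau)$. Also $\mathbb E|w^*|^2\le\lambda n_t$. Let $\mathcal E$ be $\mathbb E\hat s$ minus the leading term in the theorem. For each fixed $\tau$, comparison with $s(w^*,\tau)$ gives

$$\mathcal E\le C_\gamma d\,\Phi(\tau)+\pi(\tau).$$

Three choices give the three entries of $\Gamma$. The last two apply when $\bar B$ is finite.

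1. Take $\tau=1$. For $\lambda\le1$ we have $\log(1+\lambda^{-1/2})\ge\frac12\log(e+1/\lambda)$, and for $\lambda>1$ we have $\Phi(1)\le3\lambda$. So $\mathcal E\le C_\gamma(\lambda d+d/\log(e+1/\lambda))$.
2. Put $\ell=\log(e\bar B/B)$, $t=\sqrt{\bar\lambda\ell}$ and $\tau=\min(1,t)$. The first term of $\Phi$ is increasing, so $\mathcal E\le C_\gamma d\,[\,t/\log(1+t/\sqrt\lambda)+\bar\lambda/t+\lambda\,]$. Since $\log(1+t/\sqrt\lambda)\ge\ell/3$, we get $\mathcal E\le C_\gamma(\lambda d+d\sqrt{\bar\lambda/\ell})$.
3. Compare instead with $s(0,\tau)$ for $\tau=\min(1,\sqrt{\bar\lambda d/n_t})$. As $I_{k,\tau}(0)\le n_t\tau$, we get $\mathcal E\le C_\gamma\sqrt{\bar\lambda dn_t}$. ∎

### D. Proof of Theorem 3

***Step 1: the models.*** A fingerprint encodes an address $A\in\{0,\dots,H\}$ and a pattern. Unused nodes are set to 0. Suppose that under a law $\nu$ on patterns, features $S_1,\dots,S_J$ of the pattern are pairwise independent Bernoulli$(p)$ variables. Put $m=H\log J$.

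In the *null* model, address, pattern and label are independent. The pattern has law $\nu$ and the label is a fair coin. The address is nonzero with probability $1/B$ in training and $1/4$ in testing, and is then uniform on $\{1,\dots,H\}$. Thus $Q/P\le\max(B/4,3/2)\le B$.

An *alternative* has parameters $p_0,p_1,q\in(0,1)$ and selects one feature for each nonzero address. Addresses and training labels keep their null law. At a nonzero address, $\nu$ is reweighted by a function of the selected feature. This gives the feature mean $p_y$ in training events with label $y$, and mean $q$ in test events. Test labels follow the function $\eta$ determined by the training law.

Let $\bar p=(p_0+p_1)/2$. By Bayes' rule, $\eta=1/2$ at address 0. Elsewhere $\eta=p_1/(2\bar p)$ when the selected feature is 1, and $\eta=(1-p_1)/(2-2\bar p)$ when it is 0. The supports of $P$ and $Q$ agree, and

$$G:=\mathbb EM-\frac{n_t}2=\frac{n_t(q-\bar p)(p_1-p_0)}{16\,\bar p(1-\bar p)},\qquad\frac QP\le\max\Big\{\frac32,\ \frac{Bq}{4\bar p},\ \frac{B(1-q)}{4(1-\bar p)}\Big\}.\tag{9}$$

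***Step 2: the selection is hidden.*** For $\alpha\in(0,1]$, set

$$\chi_0=\frac{(p_0-p)^2+(p_1-p)^2}{2p(1-p)},\qquad\chi_t=q\Big(\frac qp\Big)^\alpha+(1-q)\Big(\frac{1-q}{1-p}\Big)^\alpha-1.$$

Suppose that

$$\chi_0\le\frac{Bm}{8n_0},\qquad\chi_t\le\frac{\alpha m}{2n_t},\qquad J^{\alpha/4}\ge10H.\tag{10}$$

Select the features independently and uniformly. We claim that the resulting law of $\mathcal S_0$ and the test fingerprints is within total variation $0.15$ of the null.

Let $\Lambda_{h,l}$ be the likelihood ratio contributed by address $h$ when it selects feature $l$, and let $\bar\Lambda_h$ be its average over $l$. The mixture has likelihood ratio $\prod_h\bar\Lambda_h$. Under the null, independence of events gives

$$\mathbb E\Lambda_{h,l}^{1+\alpha}\le\Big(1+\frac{\chi_0}{BH}\Big)^{\alpha n_0}\Big(1+\frac{\chi_t}{4H}\Big)^{n_t}\le J^{\alpha/4}.$$

For the training factors we used $\mathbb EX^{1+\alpha}\le(\mathbb EX^2)^\alpha$, which holds for $X\ge0$ of mean 1.

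Now condition on all addresses and training labels. The $\bar\Lambda_h$ are independent, and for fixed $h$ the $\Lambda_{h,l}$ are pairwise independent with mean 1. The average over $l$ of $\Lambda_{h,l}\mathbf 1\{\Lambda_{h,l}\le\sqrt J\}$ thus has conditional variance at most $J^{-1/2}$. Removing the conditioning,

$$\mathbb E|\bar\Lambda_h-1|\le J^{-1/4}+2J^{-\alpha/2}\,\mathbb E\Lambda_{h,1}^{1+\alpha}\le3J^{-\alpha/4}.$$

Telescoping the product bounds the total variation by $\frac32HJ^{-\alpha/4}\le0.15$.

***Step 3: from a gap to a length.*** Let $\mathcal L$ be the expected length of the interval under the null. There $M$ is Binomial$(n_t,1/2)$ and independent of the interval, and its atoms are at most $\min(1/2,n_t^{-1/2})$. Coverage gives $0.9\le1/2+\mathcal L/\sqrt{n_t}$, so $\mathcal L\ge0.4\sqrt{n_t}$.

Consider a mixture of models of $\mathcal M(\mathcal F,\bar B)$ with a common gap $G$, within total variation $0.15$ of the null. In each model $M$ is binomial. By Chebyshev's inequality, the interval meets $[\mathbb EM-2\sqrt{n_t},\,\mathbb EM+2\sqrt{n_t}]$ with probability at least $0.9-1/16$. Under the null, it therefore meets both the null window and the alternative window with probability above $1/2$. So $\mathcal L\ge(G-4\sqrt{n_t})/2$, and altogether

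$$\mathcal L\ge\max\{0.4\sqrt{n_t},\ G/12\}.\tag{11}$$

***Step 4: proof of (a).*** Take $H=1$ and $J=\lfloor e^d/2\rfloor\ge10^4$, so that $d/2\le m\le d$. We use a dense family of features, with $p=1/2$, and possibly a sparse family, whose $p\ge1/(16n_0)$ is a power of $1/2$ chosen below.

Let $\mathbb F$ be the smallest field of characteristic 2 with at least $\max(J,16n_0)$ elements. Let the pattern $(\zeta,\zeta')$ be uniform on $\mathbb F^2$, which takes $O(d+\log n_0)$ nodes. For distinct $t_1,\dots,t_J\in\mathbb F$ and a set $E\subset\mathbb F$ of size $p|\mathbb F|$, the features $S_l=\mathbf 1\{\zeta t_l+\zeta'\in E\}$ are pairwise independent Bernoulli$(p)$ variables. This is the standard affine construction.

Let $\mathcal F$ consist of the $[0,1]$-valued functions that, for some feature $S$ in either family, are constant on each of $\{A=0\}$, $\{A=1,S=0\}$ and $\{A=1,S=1\}$. It is covered by $2J$ spaces of dimension 3, so it has complexity $d$. We exhibit three gaps.

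*A constant change.* Keep the null fingerprint laws and set $\eta=1/2+a$ on $\{A\ne0\}$, with $a=\frac1{10}\min(1,\sqrt{B/n_0})$. The chi-square divergence from the null is at most $e^{4a^2n_0/B}-1\le e^{0.04}-1$, so the total variation is below $0.15$. The gap is

$$G=\tfrac1{40}\min\{n_t,\sqrt{\lambda n_t}\}.$$

*A dense feature.* Take $\alpha=1$, $p=p_1=1/2$, $p_0=1/2-2a$ and $q=1/2+b$, where

$$a=\tfrac18\min\big(1,\sqrt{Bm/n_0}\big),\qquad b=\tfrac14\min\big(1,\sqrt{m/n_t}\big).$$

Then $\chi_0=8a^2$ and $\chi_t=4b^2$, so (10) holds. By (9), $Q\le BP$ and

$$G\ge\tfrac12n_ta(a+b)\ge c\min\big\{n_t,\ \lambda m+\sqrt{\lambda m\min(m,n_t)}\big\}.\tag{12}$$

*A sparse feature.* If $\lambda>1$, then $\Gamma\le\lambda d$ and no further gap is needed. Otherwise set

$$\rho=4\min(\bar B/B,\,1/\lambda),\qquad\alpha=1/\log\rho<1,\qquad u=\min(n_t,\alpha m).$$

Since $\log\rho\le3\log(e+1/\lambda)$, we have $u\ge c\min(n_t,\Gamma)$. If $\alpha m<10$, then $u<10$ and the term $\sqrt{n_t}$ in (11) suffices. So assume $\alpha m\ge10$, which gives $u\ge1$ and $J^{\alpha/4}\ge10$.

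Choose $p$, a power of $1/2$, such that $q=\rho p$ lies in $(u/(8n_t),\,u/(4n_t)]$. Then $1/p\le32n_t/\lambda\le16n_0$, as required. Set

$$p_1=p(1+a),\qquad p_0=p(1-a),\qquad a=\tfrac14\min\big(1,\sqrt{Bm/(n_0p)}\big).$$

Now $\chi_0\le2pa^2$ and $\chi_t\le(e-1)q$, so (10) holds. By (9), $Q\le\bar BP$ and

$$G\ge\tfrac18n_t(q-p)a\ge c\,ua\ge c\min\big\{u,\sqrt{\lambda\rho mu}\big\}.$$

If $\rho=4/\lambda$, the square root is at least $u$. Otherwise $\lambda\rho=4\bar\lambda$, and the square root equals

$$2\min\Big\{\sqrt{\bar\lambda mn_t},\ m\sqrt{\bar\lambda/\log\rho}\Big\}\ge c\,\Gamma.$$

In both cases $G\ge c\min(n_t,\Gamma)$. Inserting the three gaps in (11) proves (a).

***Step 5: proof of (b).*** Use the dense family, with $p_1=1/2+a$, $p_0=1/2-a$ and $a=\frac14\min(1,\sqrt{Bm/n_0})$. Put $\sigma_l=2S_l-1$. When feature $l$ is selected, $\eta=1/2+a\sigma_l$ on $\{A=1\}$. The likelihood ratio of $\mathcal S_0$ has second moment at most $e^{4a^2n_0/B}\le J^{1/4}$ under the null.

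Let $\beta_l=\nu(\tilde\eta\,\sigma_l)$, with $\tilde\eta$ evaluated at address 1. The $\sigma_l$ are orthonormal, so $\sum_l\beta_l^2\le1$. Hence some $l$ has $\mathbb E\beta_l^2\le1/J$ under the null. Select that feature. By Cauchy–Schwarz, $\mathbb E|\beta_l|\le J^{-3/8}$ under this alternative. This is at most $a/20$, because $a\ge1/(4\sqrt{n_0})$ and $d\ge C\log(2n_0)$. So $|\beta_l|\le a/2$ with probability at least $0.9$.

Let $Q^+$ and $Q^-$ be the test laws with $q=3/4$ and $q=1/4$. Both are at most $BP$, and

$$(Q^+-Q^-)(\eta-\tilde\eta)=(a-\beta_l)/4.$$

For one fixed sign, therefore, $|Q^\pm(\eta-\tilde\eta)|\ge a/16$ with probability at least $0.45$. Given $\mathcal S_0$, the plug-in error has mean $n_tQ^\pm(\eta-\tilde\eta)$ and variance at most $n_t$. By Chebyshev's inequality, its absolute value is at least $n_ta/16-2\sqrt{n_t}$ with probability at least $0.45\cdot\frac34>\frac13$.

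***Step 6: proof of (c).*** Let $r=4\kappa+1$ and $H=\lfloor(L-1)/2^r\rfloor$. Let the pattern be uniform on $\lfloor N/2\rfloor$ nodes. Take as features the $J=\binom{\lfloor N/2\rfloor}r$ parities of $r$ of these nodes, which are pairwise independent fair bits.

If $L_0$ is large, then so is $N$. The address then fits on the remaining nodes, $J^{1/4}\ge10N^\kappa\ge10H$, and $m\ge c_\kappa d$.

A tree with $H+1$ leaves separates the addresses, and each selected parity needs $2^r$ leaves. On the support, every $\eta$ used for the constant change and the dense feature thus agrees with a tree having at most $1+2^rH\le L$ leaves. Both constructions apply unchanged. Since $\Gamma\le\sqrt{\lambda d\min(d,n_t)}$ when $\bar B=B$, their gaps and (11) give (2). ∎
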